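# Sharp Bounds and a Finite-Time Stopping Rule for the Kiefer-Wolfowitz Stochastic Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

We study when a Kiefer-Wolfowitz (KW) algorithm can stop and declare that it is within distance $r$ of the optimum. We construct a stopping rule that errs with probability at most $\delta$ for every function on $\mathbb R^d$ that is monotone along rays from its optimum, and for every i.i.d. noise distribution. It needs no bound on curvature, smoothness or noise level. Under standard growth conditions, with Hessian $H$ at the optimum and noise variance $\sigma^2$, its expected number of evaluations as $r\to0$ is at most a universal constant times
$$\sigma^2d^2(\operatorname{tr}H^{-1})^2\,r^{-4}\log(1/\delta).$$
Under Gaussian noise, no valid rule improves on this by more than a universal factor at any such function. For well-conditioned problems, certifying the optimum therefore takes order $d^4$ evaluations, whereas order $d^2$ suffice to find it. The rule restarts the KW recursion from a random displacement and tests whether it remains stable under repeated magnification.

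*Key words:* stochastic approximation, the Kiefer-Wolfowitz algorithm, stopping rules, fixed-width confidence sets, instance optimality

## 1. Introduction

**Background and motivation.** The algorithm of Kiefer and Wolfowitz (1952), extended to several dimensions by Blum (1954), seeks the optimum $x^*$ of a function $f$ that can be evaluated only with noise. (We minimize throughout.) Kiefer and Wolfowitz closed their paper by asking how to choose the tuning sequences, how to decide that the iterate is close enough to $x^*$, and what an optimal procedure with its stopping rule would be. This paper concerns the last two questions.

Much is known about the first. For strongly convex functions with Lipschitz gradient, the optimal error after $n$ evaluations is of order $d/\sqrt n$ (Shamir 2013, Akhavan et al. 2024). Further smoothness improves the exponent of $n$ (Polyak and Tsybakov 1990), while the number of evaluations remains quadratic in $d$ (Zhang et al. 2026). Broadie et al. (2011), our starting point, give explicit finite-time bounds on the mean-squared error for general tuning sequences.

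Such a bound tells the user when to stop only if its constants are known, above all a lower bound on the curvature. Broadie et al. show by example that when curvature is overestimated, the iterates can remain nearly motionless far from $x^*$. Their scaled-and-shifted algorithm retunes itself to counter this, but it does not report how close it has come.

Existing stopping and inference results fall mainly into three groups. The first is asymptotic, with coverage that follows from a limit theorem at a fixed function; see Sielken (1973), Glynn and Whitt (1992) and Chen et al. (2021). The second is valid in finite samples but is one-dimensional; see Farrell (1962) for root finding, Yu and Mannor (2011) and Combes et al. (2020) for unimodal functions, and Cai et al. (2024) for convex regression with a passive design. The third controls the objective value, under convexity (Lattimore and György 2023) or a known Lipschitz constant (Bachoc et al. 2021). A nearly optimal value says nothing about location if the function may have a flat direction. We know of no earlier rule in several dimensions that is valid under unimodality alone, and of no sharp bound on the cost of certifying location, even under convexity.

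**Main contributions.** We give a stopping rule that is valid in finite samples for every function that is monotone along rays from $x^*$. The function may be nonconvex or discontinuous, and the noise need not have any moments. A poor choice of tuning can delay the rule but cannot invalidate it (Theorems 3 and 4). A tuning-free version stops in finite expected time on every continuously differentiable function whose radial derivative is positive (Corollary 1).

We then determine the optimal expected sample size, function by function and up to a universal constant, as $r\to0$ (Theorem 1). For a well-conditioned function it is of order $d^4/r^4$. The lower bound holds for every $r$ at every smooth strongly convex function. It persists if the user knows that the function is convex, knows the noise distribution, and knows the curvature to within a factor of order $d$ (Theorem 2).

Several ingredients are borrowed. Our smoothing inequality (11) is a compactly supported version of the one that Lee and Valiant (2016) use for star-convex functions. Nonnegative combinations of cutting planes underlie the accuracy certificates of Nemirovski et al. (2010). Amplifying a random start is the idea behind the eigenvalue estimates of Dixon (1983), and the factor $\sqrt d$ that we lose in radius also arises in approximating the diameter of a convex body (Brieden et al. 2001). The lower bound uses a standard change of measure (Kaufmann et al. 2016). Hiding a minimizer in a random direction is a device from convex bandits (Bakhtiari et al. 2025).

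**Remainder of the paper.** Section 2 states the sharp bounds and their implications. Section 3 describes the stopping rule and its finite-time guarantees. Section 4 treats flat minima and state-dependent noise. The proofs are in Section 5, and the Appendix specifies the procedure of Theorem 1.

## 2. Performance Bounds and Their Implications

### 2.1. Bounds on the expected sample size

Let $f:\mathbb R^d\to\mathbb R$ be Borel measurable. Validity will require only the following two assumptions.

**(N)** An evaluation at $x$ returns $\tilde f(x)=f(x)+\xi$, where $\xi$ is a fresh independent draw from a fixed, unknown distribution.

**(F)** There is a point $x^*$, called a center, such that $t\mapsto f(x^*+tv)$ is nondecreasing on $[0,\infty)$ for every $v\in\mathbb R^d$.

To bound the sample size we use the following conditions on a continuously differentiable $f$, where $0<K_0\le K_1$ and $\kappa:=K_1/K_0$.

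**(G1)** $\langle\nabla f(x),x-x^*\rangle\ge K_0\|x-x^*\|^2$ for all $x$.

**(G2)** $\|\nabla f(x)\|\le K_1\|x-x^*\|$ for all $x$.

**(G3)** $f$ is twice continuously differentiable near $x^*$, with $H:=\nabla^2f(x^*)$.

*Remark 1.* **(Objective function)** Conditions (G1) and (G2) are the multidimensional assumptions of Broadie et al. (2011, §EC.2), written for minimization. They imply (F) but not convexity. Together with (G3) they give $H\succeq K_0I$.

Accuracy is measured by $\|v\|_A:=(v^TAv)^{1/2}$, where $A\ne0$ is a given positive semidefinite matrix. Fix $r>0$ and $\delta\in(0,1/4]$. The letter $C$ denotes universal constants, which may change from line to line.

*Definition 1.* **(Honest procedure)** A procedure chooses evaluation points sequentially, possibly at random, stops after $\tau\le\infty$ evaluations, and reports a point $\widehat X$. It is *honest on a class* of problems if
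$$\mathbb P\big(\tau<\infty,\ \|\widehat X-x^*\|_A>r\big)\le\delta$$
for every problem in the class and every center $x^*$. It is *honest* if this holds for all problems satisfying (N) and (F).

Our main result is the following.

**Theorem 1.** *Let $f$ satisfy (G1)–(G3), let the noise satisfy (N) with variance $\sigma^2\in(0,\infty)$, and put*
$$\Psi:=\sigma^2d^2\big(\operatorname{tr}AH^{-1}\big)^2\log(1/\delta).\tag{1}$$

*(i) The procedure in the Appendix, whose only inputs are $A$, $r$ and $\delta$, is honest and satisfies $\limsup_{r\to0}r^4\,\mathbb E\tau\le C\Psi$.*

*(ii) If the noise is $N(0,\sigma^2)$, every family of honest procedures satisfies $\liminf_{r\to0}r^4\,\mathbb E\tau\ge\Psi/C$. If $f$ is convex, this also holds for procedures that are honest only on convex functions with this noise distribution.*

*Proof outline.* Take $A=H=I$. For the lower bound we cut an almost flat valley from $x^*$ to a random point at distance of order $r$. A given evaluation point is typically affected only if it lies within order $r/\sqrt d$ of $x^*$. Its coordinate along the valley is then of order $r/d$, so its value changes by order $r^2/d^2$. Detecting this change takes order $\sigma^2d^4/r^4$ evaluations.

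For the upper bound we must exclude all such valleys without examining directions one at a time. We displace the candidate at random, run the KW recursion, magnify the remaining displacement, and repeat. Near a well-behaved optimum, the recursion keeps the displacement under control. If $x^*$ is far away, (F) leaves almost no drift opposing the component that points toward $x^*$, and with constant probability this component escapes. Preconditioning by an estimate of $H$ makes the constant universal.

The lower bound also has a nonasymptotic form, which requires honesty on a much smaller class.

**Theorem 2.** *Let the noise be $N(0,\sigma^2)$. Suppose a procedure is honest on the convex functions that have a $2K_1$-Lipschitz gradient and satisfy (G1) with constant $K_0/(4d)$. Then at every $K_0$-strongly convex $f$ with $K_1$-Lipschitz gradient,*
$$\mathbb E\tau\ge\frac{\sigma^2d^2(\operatorname{tr}A)^2}{C\kappa^4K_0^2\,r^4}\,\log(1/\delta).\tag{2}$$

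### 2.2. Implications

**2.2.1. Certifying costs more than finding.** For $A=I$ and $H=KI$, the optimal sample size is of order $\sigma^2d^4\log(1/\delta)/(K^2r^4)$. If correct values of the problem constants are supplied, the search step of §3.2, run with $\rho_0=16r$, comes within $r$ of $x^*$ with probability at least $7/8$. For small $r$ it uses $O(\kappa^2\sigma^2d^2/(K_0^2r^4))$ evaluations. Certifying radius $r$ from the data thus costs as much as searching down to radius $r/\sqrt d$.

**2.2.2. A single coordinate.** Taking $A=e_1e_1^T$ gives a fixed-width confidence interval for $x_1^*$. Its cost is of order $\sigma^2d^2((H^{-1})_{11})^2r^{-4}\log(1/\delta)$. The other coordinates contribute a factor $d^2$ even when $f$ happens to be separable.

**2.2.3. Faster rates cannot be certified.** Broadie et al. obtain mean-squared errors of order $n^{-2/3}$ for thrice-differentiable functions and $n^{-1}$ for quadratic-like ones. Theorem 1(ii) applies even to exact quadratics, so the squared radius that can be certified remains of order $n^{-1/2}$. Low (1997) describes the analogous phenomenon in density estimation.

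## 3. Finite-Time Behavior

### 3.1. A stability test for the KW recursion

Let $U$ have density proportional to $(1-\|u\|^2)_+^2$ on $\mathbb R^d$. Let $S:=4U/(1-\|U\|^2)$, which is minus the gradient of the log-density at $U$. Write $[u]_B$ for the projection of $u\in\mathbb R$ onto $[-B,B]$.

A *run at scale $\rho$* has positive tuning constants $(a,c,B,N)$, a reference point $z$, and a starting point $X_1$ with $\|X_1-z\|\le\rho$. For $t=1,\dots,N$ it draws a fresh copy $(U_t,S_t)$, makes two new evaluations, and sets
$$Y_t=X_t+cU_t,\quad W_t=\big[\tilde f(Y_t)-\tilde f(z)\big]_B,\quad\tilde g_t=\frac{W_tS_t}{c},\quad X_{t+1}=X_t-a\tilde g_t.\tag{3}$$
This is a KW recursion with random directions and clipped differences. The run *aborts* as soon as $\|X_{t+1}-z\|>4\rho$. It returns its last iterate $X^{\rm out}$ and its *slack*
$$\Lambda:=a\sum_t\big(\langle\tilde g_t,Y_t-z\rangle-dW_t\big).\tag{4}$$

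We use the scales
$$\rho_0:=\frac r{80\sqrt{\operatorname{tr}A}},\qquad\rho_k:=2^k\rho_0,\tag{5}$$
with tuning constants $(a_k,c_k,B_k,N_k)$ at scale $\rho_k$. Put $v_k^2:=10d^2N_ka_k^2B_k^2/c_k^2$. We require two conditions, which the user can check directly:

**(S1)** $c_k\le\rho_k$ for all $k$.

**(S2)** $v_k\le2^{-9}\rho_k$ for all $k$.

*Definition 2.* **(Trial)** Let $m$ be the least integer with $8^m\ge80\sqrt d$. A *trial* of a candidate $z$ draws
$$w_0\sim N(0,\Sigma),\qquad\Sigma:=\frac{\rho_0^2}{16}\Big(\frac Id+\frac A{\operatorname{tr}A}\Big).\tag{6}$$
For $k=0,\dots,m-1$ it performs a run at scale $\rho_k$, with reference point $z$ and starting point $z+w_k$, and sets $w_{k+1}:=16(X^{\rm out}-z)$. The trial *fails*, and ends at once, in any of the following cases:

- $\|w_k\|>\rho_k$ for some $0\le k\le m$;
- a run aborts;
- the slack of the run at scale $\rho_k$ exceeds $3\rho_k^2$.

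Otherwise the trial *passes*.

**Theorem 3.** *Assume (N), (F), (S1) and (S2). If $\|z-x^*\|_A>r$, a trial of $z$ passes with probability at most $2/3$.*

### 3.2. The stopping rule

The rule takes a *guess* $(K_0,K_1,\sigma,R)$ with $0<K_0\le K_1$, $\sigma\ge0$ and $R>0$. It sets
$$c_k=2^{-17}\rho_k/\kappa,\qquad B_k=30K_1\rho_k^2+2\sigma,\qquad a_k=\frac{2^{15}}{K_0N_k},\tag{7}$$
where $N_k$ is the least positive integer for which
$$v_k^2\le\frac{2^{-32}\rho_k^2}{(k+1)(k+2)}.$$
Conditions (S1) and (S2) then hold whatever the guess. Let $J\ge0$ be the least integer with $\rho_J\ge R$. For $l=1,2,\dots$ the rule makes the following *attempt*.

1. **Search.** Set $z=0$. For $k=J,J-1,\dots,0$, perform a run at scale $\rho_k$ with reference and starting point $z$, and replace $z$ by $X^{\rm out}$.
2. **Test.** Perform $L_l:=\lceil288\log(2^l/\delta)\rceil$ independent trials of $z$. If at least a fraction $17/24$ of them pass, stop and report $z$.

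*Definition 3.* **(Correct guess)** We call $f$ *regular at scale $\rho$* if it is continuously differentiable on the ball $\|x-x^*\|\le6\rho$ and satisfies there
$$\langle\nabla f(x),x-x^*\rangle\ge K_0\big(\|x-x^*\|^2-2^{-14}\rho^2\big)_+,\qquad\|\nabla f(x)\|\le6K_1\rho.\tag{8}$$
A guess is *correct* if $\|x^*\|\le R$, if $f$ is regular at $\rho_k$ for $0\le k\le\max(J,m)$, and if two independent noise draws satisfy $\mathbb P(|\xi-\xi'|\le2\sigma)\ge1/2$.

Conditions (G1) and (G2) imply regularity at every scale. The noise condition holds whenever the variance is at most $\sigma^2$.

**Theorem 4.** *The rule is honest for every guess. If the guess is correct, then with $\ell:=\log(2d+R\sqrt{\operatorname{tr}A}/r)$,*
$$\mathbb E\tau\le C\kappa^2d^2\left(\frac{\sigma^2(\operatorname{tr}A)^2}{K_0^2\,r^4}+\kappa^2\ell^3\right)\log(1/\delta).\tag{9}$$

Since a wrong guess does not affect validity, all guesses can be tried in parallel.

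**Corollary 1.** *There is an honest procedure, with inputs $A$, $r$ and $\delta$ only, that has the following properties.*

*(i) If $f$ is continuously differentiable and $\langle\nabla f(x),x-x^*\rangle>0$ for $x\ne x^*$, then $\mathbb E\tau<\infty$ for every noise distribution.*

*(ii) Suppose (G1) and (G2) hold, the noise variance is at most $\sigma^2$, and $\|x^*\|\le R$, where $\sigma,R>0$. Then (9) holds with an additional factor $\lambda^9$, where $\lambda:=2+\max\{|\log_2u|:u\in\{K_0,K_1,\sigma,R\}\}$.*

*Remark 2.* **(Constants)** The leading term of (9) matches (2) in $d$, $A$, $r$, $\sigma$ and $\delta$, but not in $\kappa$. Theorem 1 closes that gap only as $r\to0$. The numerical constants in (7) were chosen to keep the proof short and are far too conservative for computation. We make no claim about empirical performance.

## 4. Further Extensions

The same method gives the sharp order at flat minima, such as the quartic test function of Broadie et al. Constants $C_p$ depend only on $p$.

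**Proposition 1.** *Let $p\ge2$, $f(x)=\|x-x^*\|^p$ and $A=I$, and let the noise be $N(0,\sigma^2)$. Every honest procedure satisfies*
$$\mathbb E\tau\ge C_p^{-1}\sigma^2d^{p+2}r^{-2p}\log(1/\delta).$$
*Given $p$, $\sigma$ and a bound $R\ge\|x^*\|$, there is an honest procedure with*
$$\mathbb E\tau\le C_p\big(\sigma^2d^{p+2}r^{-2p}+d^2\ell^3\big)\log(1/\delta).$$

The proof of Theorem 3 uses (N) and (F) only to show that $x\mapsto\mathbb E[W_t\mid Y_t=x]$ is monotone along rays from $x^*$. This also holds when evaluations are independent draws from distributions that increase stochastically along those rays. The rule is therefore honest in that setting too, which includes binary responses. Our sample size bounds are proved only under (N).

## 5. Proofs

We prove the finite-time results first, since Theorem 1 builds on them. Within a run, $\mathbb E_t$ denotes expectation given everything that precedes step $t$. Sums over $t$ include only the steps actually executed.

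### Proof of Theorem 3

**Step 1:** The variable $\|U\|^2$ has the $\mathrm{Beta}(d/2,3)$ distribution, which gives $\mathbb E\|S\|^2=2d(d+4)$. Integration by parts gives $\mathbb E\langle S,U\rangle=d$. Using rotation invariance and $\|U\|\le1$, we obtain for every $w\in\mathbb R^d$
$$\mathbb E\|S\|^2\le10d^2,\qquad\mathbb E\langle S,w\rangle^2\le10d\|w\|^2,\qquad\mathbb E(\langle S,U\rangle-d)^2\le10d^2.\tag{10}$$

**Step 2:** Consider one step of a run. Put
$$\Phi(u):=\mathbb E[u+\xi-\xi']_B,\qquad h(x):=\Phi(f(x)-f(z)),$$
so that $\mathbb E_t[W_t\mid U_t]=h(Y_t)$. Since $\Phi$ is bounded and nondecreasing, $h$ is bounded and satisfies (F) with center $x^*$.

Let $q$ be the conditional density of $Y_t$. It is continuously differentiable and compactly supported. The function
$$\psi(s):=\mathbb E_t\,h\big(x^*+s(Y_t-x^*)\big)=\int h(x)\,s^{-d}q\big(x^*+(x-x^*)/s\big)\,dx$$
is nondecreasing in $s>0$. Differentiating under the integral, and using $-\nabla q(Y_t)/q(Y_t)=S_t/c$, gives
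$$0\le\psi'(1)=\mathbb E_t\Big[h(Y_t)\Big(\frac{\langle S_t,Y_t-x^*\rangle}c-d\Big)\Big].$$
Hence
$$Q_t:=\langle\tilde g_t,x^*-Y_t\rangle+dW_t\quad\text{satisfies}\quad\mathbb E_tQ_t\le0.\tag{11}$$

We can also write
$$Q_t=W_t\Big(\frac{\langle S_t,x^*-X_t\rangle}c-\big(\langle S_t,U_t\rangle-d\big)\Big).$$
The two terms in the outer parentheses are respectively odd and even in $U_t$, so they are orthogonal. By (10) and $|W_t|\le B$,
$$\mathbb E_tQ_t^2\le\frac{10d^2B^2}{c^2}\Big(\frac{\|x^*-X_t\|^2}d+c^2\Big).\tag{12}$$

**Step 3:** Put $y:=x^*-z$ and $\theta:=(y^T\Sigma y)^{1/2}$. Since $\|y\|_A>r$, equations (5) and (6) give
$$\theta\ge\frac{\rho_0\|y\|}{4\sqrt d}\qquad\text{and}\qquad\theta\ge20\rho_0^2.\tag{13}$$
Index the quantities of the run at scale $\rho_k$ by $k$, and define
$$M:=\sum_{k<m}16^{-k}a_k\sum_t\big(Q_{k,t}-\mathbb E_tQ_{k,t}\big).$$
This is a stopped sum of martingale differences. At every executed step, $\|x^*-X_t\|\le\|y\|+4\rho_k$. Therefore (12), (S1), (S2) and (13) yield
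$$\mathbb EM^2\le2^{-18}\sum_{k\ge0}256^{-k}\rho_k^2\Big(\frac{2\|y\|^2}d+33\rho_k^2\Big)\le2^{-18}\big(33\theta^2+36\rho_0^4\big)\le34\cdot2^{-18}\theta^2.$$
By Chebyshev's inequality, $\mathbb P(M>\theta/10)<0.014$.

**Step 4:** Suppose the trial passes, and let $D_k:=a_k\sum_t\tilde g_{k,t}$. The relation $w_{k+1}=16(w_k-D_k)$ telescopes to
$$w_0=\sum_{k<m}16^{-k}D_k+16^{-m}w_m.$$
By (4) and the definition of $Q_t$, we have $\langle D_k,y\rangle=\Lambda_k+a_k\sum_tQ_{k,t}$. Now use (11), $\Lambda_k\le3\rho_k^2$ and $\|w_m\|\le\rho_m$, followed by (13) and $8^m\ge80\sqrt d$:
$$\langle w_0,y\rangle\le4\rho_0^2+8^{-m}\rho_0\|y\|+M\le\frac\theta5+\frac\theta{20}+M.$$
Passing thus requires either $M>\theta/10$ or $\langle w_0,y\rangle/\theta\le0.35$. Since $\langle w_0,y\rangle/\theta$ is standard normal, the second event has probability at most $0.64$. The total is less than $2/3$. Q.E.D.

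### Proof of Theorem 4

**Step 1:** Condition on the candidate $z$ of attempt $l$, and suppose $\|z-x^*\|_A>r$. By Theorem 3 and Hoeffding's inequality, $z$ is accepted with probability at most $\exp(-2L_l/24^2)\le2^{-l}\delta$. Summing over $l$ proves honesty.

**Step 2:** Assume from now on that the guess is correct. In Steps 2 and 3 we prove the following claim.

*If $\|z-x^*\|\le\rho_k$, then with probability at least $1-1/(8(k+1)(k+2))$, a run at scale $\rho_k$ with reference point $z$ does not abort and satisfies*
$$\|X^{\rm out}-x^*\|\le\rho_k/16,\qquad\Lambda\le3\rho_k^2.\tag{14}$$

Drop the index $k$, and put $b:=\rho/64$ and $e_t:=X_t-x^*$. Then $\|e_1\|\le2\rho$. At every executed step, $\|e_t\|\le5\rho$, $\|Y_t-x^*\|\le6\rho$ and $\|Y_t-z\|\le5\rho$. By (8), $|f(Y_t)-f(z)|\le30K_1\rho^2$.

On the interval $|u|\le30K_1\rho^2$, clipping is inactive whenever $|\xi-\xi'|\le2\sigma$. The difference quotients of $\Phi$ therefore lie in $[1/2,1]$ there. It follows that $h$ is Lipschitz on the support of $Y_t$, and that almost everywhere on this support
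$$\nabla h(x)=\varphi(x)\nabla f(x)\quad\text{with}\quad\varphi(x)\in[1/2,1].$$

Put $\zeta_t:=W_t(\langle S_t,U_t\rangle-d)$. Integration by parts, (7) and (8) give
$$g_t:=\mathbb E_t\tilde g_t=\mathbb E_t\nabla h(Y_t),\qquad\mathbb E_t\zeta_t=c\,\mathbb E_t\langle\nabla h(Y_t),U_t\rangle\le6cK_1\rho\le K_0b^2/4.\tag{15}$$
Since $e_t=(Y_t-x^*)-cU_t$ and $\mathbb E_t\|Y_t-x^*\|^2\ge\|e_t\|^2$, we deduce from (8) and (15) that
$$2\langle g_t,e_t\rangle\ge K_0\big(\|e_t\|^2-b^2/4\big)-K_0b^2/2\ge K_0\big(\|e_t\|^2-b^2\big).\tag{16}$$

**Step 3:** Consider the event on which each of
$$\sum_ta^2\|\tilde g_t\|^2,\qquad\max_n\Big|\sum_{t\le n}a\langle\tilde g_t-g_t,e_t\rangle\Big|,\qquad\sum_ta(\zeta_t-\mathbb E_t\zeta_t)$$
is at most $b^2$. By (10), the first has mean at most $v^2$. The martingales in the second and third have variances at most $25\rho^2v^2$ and $c^2v^2$. By the inequalities of Markov, Kolmogorov and Chebyshev, the event fails with probability at most
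$$\frac{v^2}{b^2}+\frac{26\rho^2v^2}{b^4}\le\frac{2^{29}v^2}{\rho^2}\le\frac1{8(k+1)(k+2)}.$$

On this event, expanding the squares in (3) and using (16) shows that for any iterates with indices $s<t$,
$$\|e_t\|^2\le\|e_s\|^2-aK_0\sum_{i=s}^{t-1}\big(\|e_i\|^2-b^2\big)+5b^2.\tag{17}$$
Since $B\ge K_0c\rho$, the choice of $N$ gives $N\ge2^{15}$, and hence $aK_0\le1$. Fix $t\ge2$.

*Case (i):* Some $s<t$ has $\|e_s\|^2\le2b^2$. Applying (17) with the last such $s$ gives $\|e_t\|^2\le8b^2$.

*Case (ii):* There is no such $s$. Applying (17) with $s=1$ gives $\|e_t\|^2\le4\rho^2+5b^2-aK_0(t-1)b^2$.

In both cases $\|e_t\|\le3\rho$, so the run does not abort. Case (ii) is impossible at $t=N+1$, because $aK_0Nb^2=8\rho^2$. Hence $\|e_{N+1}\|\le\sqrt8\,b\le\rho/16$.

It remains to bound the slack, which equals $a\sum_t\langle\tilde g_t,X_t-z\rangle+a\sum_t\zeta_t$. By (3), the first term is
$$\tfrac12\Big(\|X_1-z\|^2-\|X_{N+1}-z\|^2+\sum_ta^2\|\tilde g_t\|^2\Big)\le\tfrac12(\rho^2+b^2).$$
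By (15), the second is at most $aNK_0b^2/4+b^2=2\rho^2+b^2$. Thus $\Lambda\le3\rho^2$, which proves (14).

**Step 4:** The failure probabilities in the claim sum over $k$ to $1/8$. Applying it for $k=J,\dots,0$ shows that the search ends with $\|z-x^*\|\le\rho_0/16$ with probability at least $7/8$.

Consider a trial of such a $z$. Since $\mathbb E\|w_0\|^2=\rho_0^2/8$, we have $\|w_0\|\le\rho_0$ with probability at least $7/8$. Whenever (14) holds at scale $\rho_k$,
$$\|w_{k+1}\|\le16\big(\rho_k/16+\rho_0/16\big)\le\rho_{k+1}.$$
The trial therefore passes with probability at least $3/4$. By Hoeffding's inequality, $z$ is accepted with probability at least $1-2^{-l}\delta\ge7/8$.

Each attempt thus stops with conditional probability at least $(7/8)^2>3/4$. Consequently,
$$\mathbb E\tau\le2\sum_{l\ge1}4^{1-l}\Big(\sum_{k\le J}N_k+L_l\sum_{k<m}N_k\Big).\tag{18}$$
From (7) and the choice of $N_k$,
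$$N_k\le C(k+1)^2\kappa^2d^2\Big(\frac{\sigma^2}{K_0^2\rho_k^4}+\kappa^2\Big).\tag{19}$$
Since $\rho_k^4=16^k\rho_0^4$ and $J+m\le C\ell$, the bound (9) follows from (5), (18) and (19). Q.E.D.

### Proof of Corollary 1

For $i\in\mathbb Z^4$ with $i_1\le i_2$, put
$$\pi_i:=\prod_{j=1}^4\frac1{3(1+|i_j|)^2},$$
so that $\sum_i\pi_i\le1$. Run an independent copy of the rule with guess $(2^{i_1},\dots,2^{i_4})$ and error probability $\pi_i\delta$. Schedule its $n$th evaluation at clock time $n/\pi_i$, and report the output of the first copy to stop.

A union bound gives honesty. At most $T$ evaluations occur by clock time $T$. Hence $\tau\le\tau_i/\pi_i$ for every $i$, where $\tau_i$ is the sample size of copy $i$ run on its own.

For (i), choose a power of two $R\ge\|x^*\|$. This fixes a finite set of scales. By compactness, (8) holds at all of them if $K_0$ is small enough and $K_1$ is large enough. The noise condition holds for large $\sigma$. Some copy therefore has a correct guess, and Theorem 4 applies.

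For (ii), round $K_0$ down and the other three constants up to powers of two. The resulting guess is correct. It satisfies $1/\pi_i\le81\lambda^8$ and $\log(1/(\pi_i\delta))\le C\lambda\log(1/\delta)$, which gives the stated bound. Q.E.D.

### Proof of Theorem 2

Translate so that $x^*=0$ and $f(0)=0$.

**Step 1:** We construct the alternatives. For $y\ne0$, let $\epsilon:=K_0\|y\|^2/d$, and let $f_y$ be the convex envelope of
$$x\mapsto\min\big\{f(x),\ K_1\|x-y\|^2-\epsilon\big\}.$$
Write $f^c$ for the convex conjugate of $f$. It is $1/K_1$-strongly convex, has a $1/K_0$-Lipschitz gradient, and satisfies $f^c(g)\ge\|g\|^2/(2K_1)$. The conjugate of $f_y$ is
$$f_y^c(g)=\max\Big\{f^c(g),\ \langle g,y\rangle+\epsilon+\frac{\|g\|^2}{4K_1}\Big\}.$$
This function is $1/(2K_1)$-strongly convex, so $f_y$ has a $2K_1$-Lipschitz gradient.

Both functions in the minimum dominate the convex function $K_0\|x-y\|^2/(4d)-\epsilon$. Hence so does $f_y$, and $f_y(y)=-\epsilon$. By convexity,
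$$\langle\nabla f_y(x),x-y\rangle\ge f_y(x)-f_y(y)\ge\frac{K_0}{4d}\|x-y\|^2.$$
Thus $f_y$ belongs to the class in the theorem, and its unique minimizer is $y$.

**Step 2:** We bound $f-f_y$, which is nonnegative. Fix $x$, and put $g_0:=\nabla f(x)$ and $\hat y:=y/\|y\|$. Let $\omega:=|\langle g_0,\hat y\rangle|/\|g_0\|$, with $\omega=0$ if $g_0=0$.

Call $g$ *admissible* if $\langle g,y\rangle+\epsilon\le\|g\|^2/(4K_1)$. For admissible $g$ we have $f_y^c(g)=f^c(g)$. Since $\nabla f^c(g_0)=x$, this gives
$$f_y(x)\ge\langle g,x\rangle-f^c(g)\ge f(x)-\frac{\|g-g_0\|^2}{2K_0}.\tag{20}$$
If $g_0$ is admissible, then $f_y(x)=f(x)$. Otherwise $\|g_0\|^2<4K_1(\omega\|g_0\|\|y\|+\epsilon)$, which implies
$$\|\nabla f(x)\|\le K_1\|y\|\big(4\omega+2/\sqrt d\big).\tag{21}$$
In that case take $g=g_0-s\hat y$ with $s=\langle g_0,\hat y\rangle+\epsilon/\|y\|$. Then $\langle g,y\rangle+\epsilon=0$, so $g$ is admissible. By (21),
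$$|s|\le K_1\|y\|\big(4\omega^2+2\omega/\sqrt d+1/d\big)\le K_1\|y\|\big(5\omega^2+2/d\big).$$
In either case, (20) yields
$$0\le f(x)-f_y(x)\le\frac{K_1^2\|y\|^2}{2K_0}\big(5\omega^2+2/d\big)^2.\tag{22}$$

**Step 3:** Let $y$ be uniform on the sphere $\|y\|^2=8dr^2/\operatorname{tr}A$. The variable $\hat y^TA\hat y$ has mean $\operatorname{tr}A/d$ and second moment at most $3(\operatorname{tr}A/d)^2$. By the Paley–Zygmund inequality, $\mathbb P(\|y\|_A>2r)\ge1/12$.

For each fixed $x$ we have $\mathbb E\omega^8\le105/d^4$. Hence (22) gives
$$\Delta^2:=\sup_x\mathbb E_y\big(f(x)-f_y(x)\big)^2\le\frac{CK_1^4r^4}{K_0^2d^2(\operatorname{tr}A)^2}.\tag{23}$$

**Step 4:** We may assume $\mathbb E_f\tau<\infty$. Fix $y$ with $\|y\|_A>2r$, and consider the event $\{\tau\le n,\ \|\widehat X\|_A\le r\}$. Its probability under $f_y$ is at most $\delta$. Its probability under $f$ increases with $n$ to a limit of at least $1-\delta$.

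Let $x_t$ denote the evaluation points. Apply the chain rule and the data-processing inequality for relative entropy to the first $\min(\tau,n)$ evaluations, and let $n\to\infty$. This gives
$$\frac1{2\sigma^2}\,\mathbb E_f\sum_{t\le\tau}\big(f(x_t)-f_y(x_t)\big)^2\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta.$$
The distribution of the evaluation points under $f$ does not depend on $y$. Integrating over $y$ therefore gives
$$\mathbb E_f\tau\ge\frac{\sigma^2\log(1/\delta)}{24\Delta^2}.\tag{24}$$
Together with (23), this proves (2). Q.E.D.

### Proof of Theorem 1

**Part (i).** Assumption (F) is preserved by invertible affine changes of variables. Conditional on Steps 1 and 2 of the Appendix, Step 3 therefore errs with probability at most $\delta/2$, by Theorem 4. The backup process also errs with probability at most $\delta/2$. Hence the procedure is honest.

Now fix $f$ and let $r\to0$. Constants in $O(\cdot)$ may depend on everything except $r$. By Corollary 1, Steps 1 and 2 of the Appendix use $O(r^{-3})$ evaluations in expectation, and $\|\bar x-x^*\|\le\sqrt r$ with probability tending to one.

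On that event, for small $r$, the conditional mean of $\widehat H_{ij}$ is an average of $\partial_i\partial_jf$ over points within $3\sqrt r$ of $x^*$. Its conditional variance is $O(r)$. Hence $\widehat H\to H$ in probability. Also $\hat\sigma\to\sigma$ in probability, by the law of large numbers.

It follows that there are a fixed ball $\mathcal N$ around $x^*$ and an event $\mathcal E$, determined by Steps 1 and 2, such that $\mathbb P(\mathcal E)\to1$ and on $\mathcal E$
$$\tfrac12\widehat H\preceq\nabla^2f\preceq2\widehat H\ \text{ on }\mathcal N,\qquad\sigma\le2\hat\sigma\le4\sigma,\qquad\|\widehat H^{1/2}(x^*-\bar x)\|\le r^{1/4}.$$
On $\mathcal E$, the trace of $A'$ is within a factor two of $\operatorname{tr}AH^{-1}$, so all scales used in Step 3 tend to zero uniformly. The guess in that step is therefore correct for small $r$. By (9), the conditional expected cost of that step is at most $C\Psi r^{-4}+O(\log^3(1/r))$.

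Let $\tau_1$ and $\tau_2$ be the sample sizes of the main and backup processes, each run on its own. Then $\tau\le2\min(\tau_1,\tau_2)$. The variable $\tau_2$ is independent of $\mathcal E$, and $\mathbb E\tau_2=O(r^{-4})$ by Corollary 1. Thus
$$\mathbb E\tau\le2\,\mathbb E[\tau_1\mathbf 1_{\mathcal E}]+2\,\mathbb P(\mathcal E^c)\,\mathbb E\tau_2\le C\Psi r^{-4}+o(r^{-4}).$$

**Part (ii).** Put $F(u):=f(x^*+H^{-1/2}u)-f(x^*)$. In these coordinates the accuracy matrix is $H^{-1/2}AH^{-1/2}$, whose trace is $\operatorname{tr}AH^{-1}$. Also, $F$ satisfies (G1) and (G2) with some constants $K_0'$ and $K_1'$.

Let $\chi$ be smooth, compactly supported and equal to one on the unit ball. By (G3), for a sufficiently small fixed $\eta>0$, the function
$$\bar F(u):=\tfrac12\|u\|^2+\chi(u/\eta)\big(F(u)-\tfrac12\|u\|^2\big)$$
has Hessian between $I/2$ and $2I$ everywhere. It equals $F$ on $\|u\|\le\eta$.

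Construct $\bar F_y$ as in the proof of Theorem 2, with $K_0=1/2$ and $K_1=2$, and put $F_y:=F+\bar F_y-\bar F$. Then $F_y=\bar F_y$ on $\|u\|\le\eta$. By (21), $F_y=F$ on $\|u\|>24\|y\|$. For small $r$ these two regions overlap, so $F_y$ is continuously differentiable.

On $\|u\|<\eta$, convexity of $\bar F_y$ gives $\langle\nabla F_y(u),u-y\rangle\ge0$. On $\|u\|\ge\eta$, for small $r$,
$$\langle\nabla F_y(u),u-y\rangle\ge K_0'\|u\|^2-K_1'\|u\|\|y\|>0.$$
Thus $F_y$ satisfies (F) with center $y$. If $f$ is convex, then $F_y$ is locally convex everywhere and hence convex.

Finally, $F-F_y=\bar F-\bar F_y$. Steps 3 and 4 of the proof of Theorem 2 therefore apply to $F$ and $F_y$. They give $\mathbb E\tau\ge\Psi/(Cr^4)$ for all small $r$. Q.E.D.

### Proof of Proposition 1

For the upper bound, use (7) at scale $\rho_k$ with $K_0=p(\rho_k/128)^{p-2}$ and $K_1=p(6\rho_k)^{p-2}$. Conditions (S1) and (S2) still hold, and $f$ satisfies (8) at $\rho_k$ with these constants. The claim (14) concerns one scale at a time, so (18) remains valid. The bound (19) becomes $N_k\le C_p(k+1)^2d^2(\sigma^2\rho_k^{-2p}+1)$. Since $\rho_0=r/(80\sqrt d)$, the stated bound follows.

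For the lower bound, take $x^*=0$ and $F(x)=\|x\|^2/2$. Construct $F_y$ as in the proof of Theorem 2, with $K_0=K_1=1$ and $y$ uniform on the sphere of radius $3r$. Put $T(u):=\operatorname{sign}(u)|2u|^{p/2}$. Then $f=T\circ F$, and $f_y:=T\circ F_y$ satisfies (F) with center $y$.

Where $f$ and $f_y$ differ, (21) gives $\|x\|\le\|y\|(4\omega+2/\sqrt d)$. Moreover, $-\|y\|^2/d\le F_y(x)\le\|x\|^2/2$. The mean value theorem and (22) then yield
$$|f(x)-f_y(x)|\le C_p\,r^p\big(\omega^2+1/d\big)^{(p+2)/2}.$$
The moments of $d\omega^2$ are bounded uniformly in $d$. Hence $\Delta^2\le C_pr^{2p}d^{-(p+2)}$, and (24) completes the proof. Q.E.D.

## Appendix. The Procedure of Theorem 1

The procedure alternates evaluations between two independent processes and reports the output of the first to stop. The *backup process* is the procedure of Corollary 1 with inputs $(A,r,\delta/2)$. The *main process* is as follows.

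**Step 1. Pilot location.** Run the procedure of Corollary 1 with inputs $(I,\sqrt r,\min\{r,1/4\})$, and call its output $\bar x$.

**Step 2. Pilot curvature and noise.** Let $s=\sqrt r$, let $e_1,\dots,e_d$ be the standard basis, and let $\bar f(x)$ be the average of $\lceil r^{-3}\rceil+1$ evaluations at $x$. For $i\le j$ set
$$\widehat H_{ij}=\widehat H_{ji}=\frac{\bar f(\bar x+se_i+se_j)-\bar f(\bar x+se_i)-\bar f(\bar x+se_j)+\bar f(\bar x)}{s^2}.$$
If $\widehat H$ is not positive definite, replace it by $I$. Let $\hat\sigma^2$ be the sample variance of the evaluations at $\bar x$.

**Step 3. Search and test.** Apply the rule of §3.2 to $u\mapsto f(\bar x+\widehat H^{-1/2}u)$. Use the matrix $A'=\widehat H^{-1/2}A\widehat H^{-1/2}$, radius $r$, error probability $\delta/2$ and guess $(1/2,\,2,\,2\hat\sigma,\,r^{1/4})$. If the rule stops with output $\hat u$, report $\bar x+\widehat H^{-1/2}\hat u$.
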